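# The Exact Price of Anarchy of Diversified Strategies in Congestion Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A mixed strategy is $\epsilon$-diversified if no action receives more than $1/\epsilon$ times its uniform probability. Balcan, Blum and Chen bounded the price of anarchy of such strategies by the usual smoothness ratio, which does not depend on $\epsilon$. We weaken the smoothness hypothesis and give an exact characterization for congestion games with any class of cost functions. For affine costs we find the whole curve. It equals $5/2$ up to $\epsilon=1/2$, decreases to $4/3$ at $\epsilon=4/5$, and stays there for all larger $\epsilon<1$. For polynomials of large degree $d$ and any fixed $\epsilon\in(1/2,1)$, we give a closed form that beats the earlier bound by a factor $e^{\Theta(d/\log d)}$. For every degree, enough diversification lowers the price of anarchy exactly to its nonatomic value. The proof also establishes a conjecture on Bernoulli congestion games. All our explicit bounds hold for diversified regret-minimizing players.

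## KEYWORDS

Price of anarchy; diversified strategies; congestion games; smoothness; regret minimization

## 1 INTRODUCTION

An agent who fears sabotage has a reason to be unpredictable. A courier, for example, may be told never to take any one road too often. If every courier in a city follows such a rule, the rule also changes the traffic. We ask how much it limits the damage caused by selfish routing.

Following Balcan, Blum and Chen [3], call a distribution on $n$ actions *$\epsilon$-diversified* if each probability is at most $1/(\epsilon n)$. The *$\epsilon$-diversified price of anarchy* compares the worst equilibrium with the best profile when all players obey this constraint. The main welfare guarantee of [3] (Theorems 3.5 and 3.6) bounds this ratio by $\lambda/(1-\mu)$ in every $(\lambda,\mu)$-smooth game, and extends the bound to regret-minimizing play. For affine congestion games this gives $5/2$ for every $\epsilon$, although the true value at $\epsilon=1$ is $1$. When does diversification begin to help, and how far can it go?

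The answers depend on
$$\delta=\min\{1,\ 1/\epsilon-1\},$$
which bounds the distance between two diversified strategies. Throughout, $0<\epsilon<1$. We first observe that smoothness is needed only for profiles within distance $\delta$. We then characterize the worst-case diversified price of anarchy of congestion games, for any class of costs, by inequalities about a single resource. For affine costs the value is
$$
\begin{cases}
5/2, & 0<\epsilon\le 1/2,\\
2/\epsilon-2+\epsilon, & 1/2\le\epsilon\le 2/3,\\
(4-\epsilon)/(3\epsilon), & 2/3\le\epsilon\le 4/5,\\
4/3, & 4/5\le\epsilon<1.
\end{cases}
$$

We next consider polynomial costs of degree at most $d$, where the bound of [3] is $d^{\,d(1-o(1))}$. For each fixed $\epsilon>1/2$ we find the exact value for all large $d$. It is $\delta^{(2+o(1))d/\ln d}$ times the earlier bound. For every $d$, we show that the value equals the nonatomic price of anarchy, $\Theta(d/\log d)$, once $\delta$ is below a threshold of order $2^{-\Theta(d)}$. We determine this threshold exactly for $d=1$ and for all large $d$.

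### 1.1 Related Work

The unconstrained price of anarchy is $5/2$ for affine costs [2, 7], and is known exactly for polynomials in both atomic [1] and nonatomic [13] games. Smoothness and its application to regret minimization are due to Roughgarden [14]. Daskalakis et al. [10] study the complexity of diversified equilibria, which they call strong smooth Nash equilibria. We know of no earlier improvement of the welfare bound in [3]. Our characterization adapts the duality method of [4, 6, 12] and the cyclic instances of [6, 14].

The closest work concerns *Bernoulli congestion games*, in which each player participates independently with probability at most $\delta$. Cominetti, Scarsini, Schröder and Stier-Moses [8] characterize their price of anarchy and compute it for affine costs, extending [5, 11]. Our affine curve agrees with theirs for $\delta\le1/4$ and $\delta\ge1/2$, and our lower bounds in those ranges are adaptations of Bernoulli examples. Their upper bounds do not apply here, because a diversified player can use a resource with probability one. Indeed, our value is strictly larger for $1/4<\delta<1/2$. The same authors conjectured that in every degree, small enough participation probabilities guarantee the nonatomic bound [9]. Corollary 5.3 proves this.

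## 2 GENERAL-SUM GAMES

Consider a finite game with $k$ players who randomize independently. Write $cost_i(\mathbf p)$ for the expected cost of player $i$ under the mixed profile $\mathbf p$, and let $cost(\mathbf p)=\sum_i cost_i(\mathbf p)$. A *diversified equilibrium* is a profile of $\epsilon$-diversified strategies in which nobody gains by switching to another such strategy. Let TV denote total variation distance.

**Lemma 2.1.** *Two $\epsilon$-diversified distributions $p,q$ on the same actions satisfy $\mathrm{TV}(p,q)\le\delta$.*

*Proof.* We have $1+\mathrm{TV}(p,q)=\sum_s\max\{p(s),q(s)\}\le1/\epsilon$. □

**Definition 2.2.** A game is *$(\lambda,\mu)$-smooth at distance $\delta$* if
$$\sum_i cost_i(q_i,\mathbf p_{-i})\le\lambda\,cost(\mathbf q)+\mu\,cost(\mathbf p)\tag{1}$$
for all mixed profiles with $\mathrm{TV}(p_i,q_i)\le\delta$ for every $i$.

Ordinary smoothness is the case $\delta=1$. The argument of [3, 14] needs only this weaker condition.

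**Theorem 2.3.** *Let a game be $(\lambda,\mu)$-smooth at distance $\delta$, with $\mu<1$. Suppose that along the $\epsilon$-diversified profiles $\mathbf p^{(1)},\dots,\mathbf p^{(T)}$, each player has average regret at most $\Delta_T$ against every fixed $\epsilon$-diversified strategy. Then every $\epsilon$-diversified $\mathbf q$ satisfies*
$$\frac1T\sum_{t=1}^T cost(\mathbf p^{(t)})\le\frac{\lambda}{1-\mu}\,cost(\mathbf q)+\frac{k\Delta_T}{1-\mu}.$$
*In particular, the diversified price of anarchy is at most $\lambda/(1-\mu)$.*

*Proof.* Sum the regret bounds against the strategies $q_i$. By Lemma 2.1, inequality (1) applies in every round. Hence the average social cost $S$ satisfies $S\le\lambda\,cost(\mathbf q)+\mu S+k\Delta_T$. An equilibrium is the case $T=1$, $\Delta_T=0$. □

Here the strategies played must themselves be diversified, as they are under Algorithm 1 of [3].

## 3 CONGESTION GAMES

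Let $\mathcal C$ be a nonempty set of functions $c:\{1,2,\dots\}\to(0,\infty)$, not necessarily monotone. In a *$\mathcal C$-game*, actions are sets of resources. Each resource has a cost function $wc$, with $w\ge0$ and $c\in\mathcal C$. A player pays $wc(t)$ for each chosen resource that has $t$ users.

Let $\rho_{\mathcal C}(\epsilon)$ be the least $\rho\in[1,\infty]$ such that $cost(\mathbf p)\le\rho\,cost(\mathbf q)$ for every $\mathcal C$-game, diversified equilibrium $\mathbf p$, and diversified profile $\mathbf q$. Write $\rho_d(\epsilon)$ when $\mathcal C=\{1,t,\dots,t^d\}$. By splitting resources, this covers all polynomials of degree at most $d$ with nonnegative coefficients.

### 3.1 Smoothness of a Single Resource

Fix $c$. For $x\in[0,1]^k$, let $N$ be a sum of independent $0/1$ coins with means $x_i$, and let $N_{-i}$ omit coin $i$. Define
$$W(x,y)=\sum_i y_i\,\mathbf E\,c(1+N_{-i}),\qquad C(x)=W(x,x)=\mathbf E[Nc(N)],$$
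$$G(x,y)=\lambda C(y)+\mu C(x)-W(x,y).$$

**Definition 3.1.** The pair $(\lambda,\mu)$ is *$\delta$-valid* for $c$ if $G(x,y)\ge0$ for all $k$ and all $x,y\in[0,1]^k$ with $\|x-y\|_\infty\le\delta$.

If a pair is $\delta$-valid for every $c\in\mathcal C$, then every $\mathcal C$-game satisfies Definition 2.2. To see this, let $x_i,y_i$ be the probabilities that player $i$ uses a resource under $p_i,q_i$, and sum over resources. For constant $c$, every pair with $\lambda\ge1$ and $\mu\ge0$ is valid.

The function $G$ is affine in each pair $(x_i,y_i)$, so it suffices to check the vertices of the polygon $\{|x_i-y_i|\le\delta\}\cap[0,1]^2$. Players at $(0,0)$ can be deleted. This leaves five *types*:
$$\mathsf A=(\delta,0),\quad \mathsf B=(0,\delta),\quad \mathsf A^+=(1,1-\delta),\quad \mathsf B^+=(1-\delta,1),\quad \mathsf U=(1,1).$$
A *configuration* is a finite list of players of these types.

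### 3.2 The Exact Diversified Price of Anarchy

A *pattern* consists of a function $c\in\mathcal C$ and vectors $\mathbf r,\mathbf a,\mathbf b\in\{0,1\}^k$, for some $k$. It determines
$$x=(1-\delta)\mathbf r+\delta\mathbf a,\qquad y=(1-\delta)\mathbf r+\delta\mathbf b.$$

**Theorem 3.2.** *The value $\rho_{\mathcal C}(\epsilon)$ is the least $\rho$ for which there exist $\nu,\eta\ge0$ such that every pattern satisfies*
$$C(x)+\nu\,W(x,\mathbf b-\mathbf a)+\eta\,W(x,\mathbf b-\mathbf r)\le\rho\,C(y).\tag{2}$$
*It is infinite if there is no such $\rho$.*

*Proof.* Suppose (2) holds. Both sides are affine in each triple $(r_i,a_i,b_i)$, so (2) extends to $\mathbf r,\mathbf a,\mathbf b\in[0,1]^k$. Let $\mathbf p$ be a diversified equilibrium and $\mathbf q$ a diversified profile. We claim that there are distributions $R_i,A_i,B_i$ with
$$p_i=(1-\delta)R_i+\delta A_i,\qquad q_i=(1-\delta)R_i+\delta B_i,$$
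such that against $\mathbf p_{-i}$, the strategy $B_i$ costs at least as much as each of $A_i$ and $R_i$.

Let $\theta=\mathrm{TV}(p_i,q_i)\le\delta$. If $\theta\in\{0,1\}$, take $R_i=A_i=p_i$ and $B_i=q_i$. Otherwise take
$$R_i=\frac{\min\{p_i,q_i\}}{1-\theta},\quad \delta A_i=(p_i-q_i)_++(\delta-\theta)R_i,\quad \delta B_i=(q_i-p_i)_++(\delta-\theta)R_i.$$
An action with $q_i(s)>p_i(s)$ is below its probability cap under $p_i$. It therefore costs at least as much as every action in the support of $p_i$, which proves the claim.

Apply (2) to each resource, using its usage probabilities under $R_i,A_i,B_i$, and sum with the resource weights. The terms multiplying $\nu$ and $\eta$ have nonnegative totals. Hence $cost(\mathbf p)\le\rho\,cost(\mathbf q)$.

Conversely, let $\rho=\rho_{\mathcal C}(\epsilon)<\infty$. To each pattern $\pi$ associate the vector
$$v_\pi=\big(C(x)-\rho C(y),\ W(x,\mathbf b-\mathbf a),\ W(x,\mathbf b-\mathbf r)\big).$$
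Suppose some finite combination $\sum w_\pi v_\pi$, with $w_\pi\ge0$, has three positive coordinates. Pad its patterns with zeros to a common length $k$. For each $\pi$ and each $j\in\mathbb Z_k$, create a resource with cost $w_\pi c$. Include it in player $i$'s actions $R_i,A_i,B_i$ according to the bits $r_{i+j},a_{i+j},b_{i+j}$.

Let $p_i^0=(1-\delta)R_i+\delta A_i$ and $q_i^0=(1-\delta)R_i+\delta B_i$. Every player occupies every position of every pattern once. Thus $cost(\mathbf p^0)>\rho\,cost(\mathbf q^0)$, and against $\mathbf p^0_{-i}$ the action $B_i$ is strictly costlier than both $A_i$ and $R_i$.

We now give each player $n$ actions by making copies, distinguished by private resources of weight zero.

- If $\epsilon\le1/2$, use $n/2$ copies each of $A_i$ and $B_i$. Let $p_i$ and $q_i$ be uniform on the respective copies.
- If $\epsilon>1/2$, put $s=\lfloor\epsilon n\rfloor$. Use $2s-n$ copies of $R_i$ and $n-s$ copies each of $A_i$ and $B_i$. Let $p_i$ put mass $1/(\epsilon n)$ on every copy of $R_i$ and $A_i$, and the remainder on one copy of $B_i$. Define $q_i$ by exchanging $A_i$ and $B_i$.

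These strategies are diversified. As $n\to\infty$, their total masses on the three original actions converge to $p_i^0$ and $q_i^0$. So for large $n$ the strict inequalities persist. Then $\mathbf p$ is a diversified equilibrium, since it puts the least feasible mass on the costliest action and, when $\epsilon>1/2$, fills every other action to its cap. This contradicts the definition of $\rho$.

The cone generated by the $v_\pi$ therefore misses the open positive orthant. By separation, some nonzero $(\nu_0,\nu,\eta)\ge0$ has nonpositive inner product with every $v_\pi$. The one-player pattern $(r,a,b)=(0,0,1)$ has positive second and third coordinates, so $\nu_0>0$. Dividing by $\nu_0$ gives (2). □

**Corollary 3.3.** *For $\epsilon\le1/2$, the value $\rho_{\mathcal C}(\epsilon)$ equals the ordinary mixed price of anarchy of $\mathcal C$-games.*

*Proof.* By Theorem 3.2 the value is constant on $(0,1/2]$. In any given game the constraint is vacuous for small $\epsilon$, so this constant is at least the ordinary price of anarchy. For $\epsilon\le1/2$, the equilibria constructed above are ordinary equilibria. The converse argument thus also yields (2) with $\rho$ equal to the ordinary price of anarchy. □

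### 3.3 Lower Bounds

The types $\mathsf A,\mathsf B,\mathsf B^+$ come from the triples $(r,a,b)=(0,1,0),(0,0,1),(1,0,1)$. All have $b\ge r$, so the $\eta$ term in (2) can be dropped. Also $y-x=\delta(\mathbf b-\mathbf a)$. Thus, when $\rho=\rho_{\mathcal C}(\epsilon)$ is finite, there is a single rescaled $\nu\ge0$ such that
$$C(x)+\nu\big(W(x,y)-C(x)\big)\le\rho\,C(y)\tag{3}$$
for all configurations of these three types.

Put
$$\tau=(d+1)^{-1/d},\qquad \mu_d=\tau-\tau^{d+1}=\max_{0\le t\le1}(t-t^{d+1}),\qquad \beta_d=\frac1{1-\mu_d}.$$
The number $\beta_d=\Theta(d/\log d)$ is the nonatomic price of anarchy [13]. In particular, $\beta_1=4/3$.

**Lemma 3.4.** *For every $\epsilon<1$ we have $\rho_d(\epsilon)\ge\beta_d$. Equality requires $\delta\le\mu_d/(2^d-1)$.*

*Proof.* Use (3) with $c(t)=t^d$. A single $\mathsf B$ gives $\nu\le\rho$. Next take $a$ players of type $\mathsf A$ and $\lfloor\tau a\rfloor$ of type $\mathsf B$. Divide by $(\delta a)^{d+1}$ and let $a\to\infty$. This gives
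$$1\le\nu(1-\tau)+\rho\tau^{d+1}\le\rho(1-\mu_d).$$
So $\rho\ge\beta_d$, and equality forces $\nu=\rho$. One $\mathsf A$ and one $\mathsf B$ give
$$\rho\ge1+\nu\delta(2^d-1).\tag{4}$$
If $\nu=\rho=\beta_d$, this says $\delta(2^d-1)\le\mu_d$. □

## 4 AFFINE COSTS

We now derive the curve stated in the introduction.

**Theorem 4.1.** *For every $0<\epsilon<1$,*
$$\rho_1(\epsilon)=\max\Big\{\frac43,\ \ 1+\frac{4\delta}3,\ \ 1+\delta+\frac{\delta^2}{1+\delta}\Big\}.$$
*Theorem 2.3 holds with this ratio for all affine congestion games.*

*Proof.* **Lower bound.** Lemma 3.4 gives $4/3$. Apply (3) with $c(t)=t$ to the configurations $\mathsf{AB}$, $\mathsf{AAB}$ and $\mathsf{AAAB}^+$. We obtain
$$\rho\ge1+\nu\delta,\qquad \rho\ge2+2\delta-\nu,\qquad \rho\ge1+8\delta-5\nu\delta.$$
The first plus $\delta$ times the second gives $(1+\delta)\rho\ge1+2\delta+2\delta^2$. Five times the first plus the third gives $6\rho\ge6+8\delta$.

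**Upper bound.** Validity is preserved when $\delta$ decreases, so assume $\delta\ge1/4$. Set
$$\mu=\max\Big\{\frac14,\frac{\delta}{1+2\delta}\Big\},\qquad\lambda=1+\delta-\mu.$$
Then $\lambda\ge1$, $\mu\le1/3$, and $\lambda/(1-\mu)$ is the claimed value. It remains to show $G\ge0$ for $c(t)=t$.

We first eliminate two types. Fix a player $i$, and let $X',Y'$ be the sums of the other players' coordinates. The coefficients of $x_i$ and $y_i$ in $G$ are
$$G_x=\mu(1+2X')-Y',\qquad G_y=\lambda(1+2Y')-1-X'.$$
They satisfy
$$G_x+2\mu G_y=\mu(2\lambda-1)+(4\lambda\mu-1)Y'>0.$$
If $G_y\ge0$, then $G_x+G_y>0$, so deleting a $\mathsf U$ or changing an $\mathsf A^+$ to $\mathsf A$ does not increase $G$. If $G_y<0$, then $G_x>0$, so changing either type to $\mathsf B^+$ does not increase $G$.

We may therefore assume that there are $a,b,s$ players of types $\mathsf A,\mathsf B,\mathsf B^+$ and no others. Put $X=\delta a+(1-\delta)s$ and $Y=\delta b+s$. Then
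$$C(x)=X^2+\delta(1-\delta)(a+s),\quad C(y)=Y^2+\delta(1-\delta)b,\quad W=XY+\delta(b+s).$$
If $b=s=0$, then $W=0$. Three cases remain.

*Case $b=1$, $s=0$.* Here $G/\delta=(a-1)\big(\mu(1+a\delta)-\delta\big)$. This is nonnegative for all integers $a\ge0$, because $\mu\le\delta\le\mu(1+2\delta)$.

*Case $b=0$, $s=1$.* Here $G/\delta=1-a+\mu\big(3a-1+a(a-3)\delta\big)$. For $a=0,1,2$, the values are $1-\mu$, $2\mu(1-\delta)$ and $\mu(5-2\delta)-1$. The last is nonnegative for $\delta\le1/2$, and it equals $(2\delta-1)(1-\delta)/(1+2\delta)\ge0$ for $\delta\ge1/2$. For $a\ge3$, the bounds $\mu,\delta\ge1/4$ give $G/\delta\ge(a-3)(a-4)/16\ge0$.

*Case $b+s\ge2$.* Define
$$\kappa=\delta^2+\mu(1-\delta),\qquad\kappa'=\delta+\mu(1-\delta)(1-2\delta).$$
Then $\kappa'-\kappa=\delta(1-\delta)(1-2\mu)\ge0$. Eliminating $a$ gives
$$G=\lambda Y^2+\mu X^2-X\big(Y-\mu(1-\delta)\big)-\kappa\delta b-\kappa's.$$
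Let $\alpha=\lambda-1/(4\mu)\ge0$ and
$$P_z(Y)=Y\Big(\alpha Y+\frac{1-\delta}2-z\Big)-\frac{\mu(1-\delta)^2}4.$$
Minimize over real $X$. If $s=0$, we get $G\ge P_\kappa(Y)$ with $Y\ge2\delta$. If $s\ge1$, we get $G\ge P_{\kappa'}(Y)$ with $Y\ge1+\delta$. Since $P_z(Y)/Y$ is nondecreasing, it suffices to check these two endpoints.

For $1/4\le\delta\le1/2$,
$$16P_\kappa(2\delta)=32\delta^3-25\delta^2+10\delta-1,\qquad16P_{\kappa'}(1+\delta)=8\delta^3+7\delta^2+2\delta-1.$$
Both polynomials are increasing for $\delta\geq 0$. At $\delta=1/4$ their values are $7/16$ and $1/16$.

For $\delta\ge1/2$ we have $\mu\le\delta/2$, and hence
$$\alpha\ge\frac12+\frac\delta2-\frac1{4\delta}\ge\frac\delta2,\qquad\kappa\le\frac{\delta+\delta^2}2,\qquad\kappa'\le\delta.$$
So $2\delta\alpha\ge\delta+\delta^2-1/2$, and $(1+\delta)\alpha\ge2\delta\alpha+\delta(1-\delta)/2$. At both endpoints, the factor in parentheses in $P_z$ is therefore at least $\delta^2/2\ge1/8$. Also $Y\ge1$, while the subtracted constant is at most $1/48$. Thus $G\ge0$. □

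## 5 POLYNOMIAL COSTS

For higher degrees the gain is much larger. We first fix $\epsilon$ and let the degree grow. We then ask when the lower bound $\beta_d$ is reached.

### 5.1 A Fixed Amount of Diversification

Let $Z_a\sim\mathrm{Bin}(a,\delta)$, and define
$$h(a)=\mathbf E(1+Z_a)^d,\qquad g(a)=\mathbf E[Z_a^{d+1}]/\delta=a\,h(a-1),$$
with $g(0)=0$. Let $\ell$ be the largest integer with $g(\ell)\le h(\ell)$, whose existence is shown below. Put
$$F_d(\delta)=\frac{h(\ell)g(\ell+1)-h(\ell+1)g(\ell)}{g(\ell+1)-g(\ell)-h(\ell+1)+h(\ell)}.$$
Aland et al. [1] proved that the ordinary price of anarchy is $F_d(1)$. This is also the best ordinary smoothness ratio [14], so it is the bound supplied by [3].

**Theorem 5.1.** *Fix $\epsilon\in(1/2,1)$. For all sufficiently large $d$, we have $\rho_d(\epsilon)=F_d(\delta)$, and Theorem 2.3 holds with this ratio. Moreover,*
$$\rho_d(\epsilon)=F_d(1)\cdot\delta^{(2+o(1))d/\ln d}.$$

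*Proof.* **Locating $\ell$.** Put $D=d/\ln d$ and $\xi(t)=t^{d+1}/(\delta(1+t)^d)$. The function $\xi$ is increasing and convex on $[0,\infty)$. Define $\phi$ by $\xi(\phi)=1$. For each fixed $\theta>0$,
$$\xi(\theta D)=d^{\,1-1/\theta+o(1)},\qquad\text{and}\qquad \frac{t\,\xi'(t)}{\xi(t)}=1+\frac d{1+t}.\tag{5}$$
Hence $\phi\sim D$ and $\xi(\phi+2)=1+o(1)$.

Let $\widetilde{\mathbf E}$ denote expectation under the law of $Z_a$ reweighted by $(1+Z_a)^d$. Since $\mathbf E[(a-Z_a)(1+Z_a)^d]=(1-\delta)g(a)$, we have
$$u_a:=\frac{g(a)}{h(a)}=\widetilde{\mathbf E}\,\xi(Z_a)=\frac{\widetilde{\mathbf E}[a-Z_a]}{1-\delta}.\tag{6}$$
By Jensen's inequality, $\xi(a-(1-\delta)u_a)\le u_a\le\xi(a)$. Thus $a\le\phi$ implies $u_a\le1$, and $u_a\le1$ implies $a\le\phi+1$. So $\ell$ exists and $|\ell-\phi|\le1$.

**Lower bound.** Define
$$\mu=\frac{h(\ell+1)-h(\ell)}{g(\ell+1)-g(\ell)},\qquad\lambda=h(\ell)-\mu g(\ell).$$
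The choice of $\ell$ gives $\mu<1$, and $\lambda/(1-\mu)=F_d(\delta)$. For $a$ players of type $\mathsf A$ and one of type $\mathsf B$, inequality (3) reads
$$g(a)+\nu\big(h(a)-g(a)\big)\le\rho.$$
Take the convex combination of $a=\ell$ and $a=\ell+1$ in which the averages of $h$ and $g$ agree. Both points satisfy $h=\lambda+\mu g$, so the common average is $F_d(\delta)$. Hence $\rho\ge F_d(\delta)$. This also shows
$$h(\ell)\le F_d(\delta)\le(\ell+1)h(\ell).\tag{7}$$

**Estimating the parameters.** For large $d$,
$$\mu\ge\frac1{u_{\ell+1}}-\frac1{\ell+1}\ge\frac1{\xi(\phi+2)}-\frac1{\ell+1}\ge\frac23.$$
Next, the ratio $(h(a+1)-h(a))/(g(a+1)-g(a))$ is $\delta$ times a weighted average of
$$\frac{(i+2)^d-(i+1)^d}{(i+1)^{d+1}-i^{d+1}}=\frac{(1+1/(i+1))^d-1}{\sum_{j=0}^d(i/(i+1))^j}.$$
This expression decreases in $i$. The weights are proportional to $\Pr[Z_a=i]\,((i+1)^{d+1}-i^{d+1})$, and they increase with $a$ in likelihood-ratio order. So the ratio of increments is nonincreasing in $a$. It equals $\mu$ at $a=\ell$. Consequently,
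$$h(a)-\mu g(a)\le\lambda\quad\text{for all }a\ge0.\tag{8}$$
For $a=\lfloor0.9D\rfloor$ and large $d$, we have $u_a\le\xi(a)\le1/2$. Therefore
$$\lambda\ge h(a)/2\ge\delta^a(0.9D)^d/2\ge(0.8D)^d.\tag{9}$$

**Upper bound.** We show that $(\lambda,\mu)$ is $\delta$-valid for $c(t)=t^j$, for all $1\le j\le d$. Fix a configuration. If $y=0$, there is nothing to prove.

Suppose exactly one player has $y_i>0$. The other $a$ players then have type $\mathsf A$. Increasing $x_i$ and $y_i$ together changes $G$ at the rate
$$\lambda+\mathbf E\big[\mu\big((Z_a+1)^{j+1}-Z_a^{j+1}\big)-(Z_a+1)^j\big].$$
The expression in brackets is at least $-1$ at $Z_a=0$. It is nonnegative elsewhere, since $(t+1)^{j+1}-t^{j+1}\ge\frac32(t+1)^j$ for $t\ge1$. So the rate is nonnegative. Subtracting $\min\{x_i,y_i\}$ from both coordinates, we may assume that $y=0$ or that player $i$ has type $\mathsf B$.

In the latter case $G/\delta=\lambda+\mu g_j(a)-h_j(a)$, where $h_j,g_j$ are defined with exponent $j$ in place of $d$. Reweighting by a smaller power of $1+Z_a$ lowers the mean of $Z_a$. Hence (6) gives $g_j(a)/h_j(a)\ge u_a$. As $h_j(a)\le h(a)$, inequality (8) yields
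$$h_j(a)-\mu g_j(a)\le\max\{0,\ h(a)(1-\mu u_a)\}\le\lambda.$$

Now suppose at least two players have $y_i>0$. Let $M$ be a sum of independent coins with means $y_i$, independent of $N$. Then $W\le\mathbf E[M(1+N)^j]$. Also $\Pr[M\ge2]\ge\omega:=\min\{\delta,1-\delta\}^2$, so $C(y)\ge2^j\omega$.

For large $d$ and all integers $m\ge1$, $t\ge0$, writing $\bar m=\max\{m,2\}$, we have
$$m(1+t)^j\le\mu t^{j+1}+m(0.6D\bar m)^j.$$
This is immediate if $1+t\le0.6D\bar m$. Otherwise $t\ge0.55D\bar m\ge1.1D$, and then $(1+1/t)^j\le d^{1/1.1}\le D/3\le\mu t/m$. Taking expectations,
$$W-\mu C(x)\le(0.6D)^j\big(C(y)+2^j\big)\le(0.6D)^d(1+1/\omega)\,C(y).$$
By (9), this is at most $\lambda C(y)$ for large $d$.

**Asymptotics.** By (6) and Markov's inequality, the reweighted probability of $Z_\ell=\ell$ is at least $\delta$. Hence $\delta^\ell(\ell+1)^d\le h(\ell)\le\delta^{\ell-1}(\ell+1)^d$. Together with (7), this gives
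$$\ln F_d(\delta)=\phi\ln\delta+d\ln\phi+O(\ln d).$$
Inequality (7) also holds at $\delta=1$. It gives $\ln F_d(1)=d\ln\Phi+O(\ln d)$, where $\Phi\sim D$ solves $\Phi^{d+1}=(1+\Phi)^d$. Since $\xi(\Phi)=1/\delta$, equation (5) gives $\ln(\phi/\Phi)=(1+o(1))\ln\delta/\ln d$. Subtracting the two estimates completes the proof. □

### 5.2 How Far Can Diversification Go?

Lemma 3.4 shows that no $\epsilon<1$ achieves a ratio below $\beta_d$. This value is attained on a whole interval of $\epsilon$.

**Theorem 5.2.** *For every $d\ge1$, we have $\rho_d(\epsilon)=\beta_d$ whenever $\delta\le1/(13d^36^d)$. If $d=1$ or $d$ exceeds an absolute constant, then*
$$\rho_d(\epsilon)=\beta_d\quad\Longleftrightarrow\quad\delta\le\frac{\mu_d}{2^d-1}.$$
*Under either sufficient condition, $(1,\mu_d)$ is $\delta$-valid for $1,t,\dots,t^d$, so Theorem 2.3 holds with ratio $\beta_d$.*

*Proof.* Lemma 3.4 gives the lower bound and the necessity. The proof of Theorem 4.1 handles degree one. For $d\ge2$, we show that $(1,\mu_d)$ is $\delta$-valid for $t^d$ in two cases:

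- (i) $\delta\le1/(13d^36^d)$;
- (ii) $d$ is large and $\delta\le\mu_d/(2^d-1)$.

This also covers the lower degrees $j$, since $\mu_j\le\mu_d$. Indeed, threshold (i) decreases with the degree. Threshold (ii) eventually decreases and tends to zero, so for large $d$ the finitely many degrees not covered by (ii) are covered by (i). In both cases $\delta\le1/(2d+2)$.

Fix a configuration, and let $M$ be a sum of independent coins with means $y_i$.

**Removing excess players.** Suppose there are more players of type $\mathsf B$ than of type $\mathsf A$, and let $i$ have type $\mathsf B$. Match each $\mathsf A$ with a distinct $\mathsf B$ other than $i$. The remaining types all satisfy $y_j\ge(1-\delta)x_j$. Thus $M_{-i}$ stochastically dominates $\mathrm{Bin}(N,1-\delta)$. By Jensen's inequality, for $0\le j\le d$,
$$\mathbf E M_{-i}^j\ge(1-\delta)^j\,\mathbf EN^j\ge\Big(1-\frac j{d+1}\Big)\mathbf EN^j.$$
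Multiplying by $\binom{d+1}j$ and summing gives
$$\mathbf E\big[(M_{-i}+1)^{d+1}-M_{-i}^{d+1}\big]\ge\mathbf E(1+N)^d.$$
So deleting player $i$ does not increase $G$. We may therefore assume that each $\mathsf B$ has its own partner of type $\mathsf A$.

**Coupling.** Let $I_i$ be player $i$'s coin in $M$. For type $\mathsf B$, identify $I_i$ with the partner's coin in $N$. Keep all other coins independent. With $\gamma(t)=(t+1)^d-t^d$, we claim that
$$y_i\,\mathbf E(1+N_{-i})^d\le\mathbf E\big[I_i\big(N^d+\delta\gamma(N)\big)\big].$$
For type $\mathsf A$, both sides vanish. For type $\mathsf B$ with partner $j$, both sides equal
$$\delta\,\mathbf E\big[(1-\delta)(1+N_{-j})^d+\delta(2+N_{-j})^d\big].$$
For the other types, $I_i$ is independent of $N$ and $x_i\ge1-\delta$. The claim then follows from $\mathbf E(1+N_{-i})^d=\mathbf EN^d+(1-x_i)\mathbf E\gamma(N_{-i})$, since $\gamma$ is increasing. Summing over $i$,
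$$G\ge\mathbf E\big[f(M,N)-\delta M\gamma(N)\big],\qquad f(m,t):=m^{d+1}+\mu_dt^{d+1}-mt^d.\tag{10}$$

Condition on the shared coins and on the coins of the $\mathsf B^+$ players. All expectations below are conditional. Now $N=r+Z$, where $r$ is constant and $Z$ is binomial with success probability $\delta$, independent of $M$. Let $M^*$ be the largest possible value of $M$, and let $m=\mathbf EM$. Inspection of the types gives
$$M^*\ge r,\qquad m\ge(1-\delta)M^*.$$
If $M^*=0$, the integrand in (10) is nonnegative. Otherwise $m\ge1/2$, and by convexity in $M$ it suffices to prove
$$\delta m\,\mathbf E\gamma(N)\le\mathbf Ef(m,N).\tag{11}$$

**A variance bound.** We have $1/2\le\tau\le d/(d+1)$, so $d\tau^{d-1}\ge1$. Factoring $f$ gives
$$f(m,t)=(m-\tau t)^2\sum_{j=0}^{d-1}(j+1)(\tau t)^jm^{d-1-j}\ \ge\ (m-\tau t)^2\max\{m,t\}^{d-1}.\tag{12}$$
With $z=\mathbf EZ$,
$$\mathbf E(m-\tau N)^2=(m-\tau r-\tau z)^2+\tau^2(1-\delta)z.$$
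Moreover, $m-\tau r\ge m(1-\delta-\tau)\ge m/(3d)$. If $\tau z\le m/(6d)$, the first term is at least $m/(72d^2)$. Otherwise the second is at least $m/(24d)$. In either case,
$$m^d\le72d^2\,\mathbf Ef(m,N).\tag{13}$$

**Case (i).** We use $\gamma(t)\le d(t+1)^{d-1}$. If $t\le4m$, then $t+1\le6m$, so $m\gamma(t)\le d\,6^{d-1}m^d$. If $t>4m$, then $t\ge2$ and $\tau t-m\ge m$. Here (12) gives $m\gamma(t)\le2d(3/2)^{d-1}f(m,t)$. By (13),
$$m\,\mathbf E\gamma(N)\le\big(12d^36^d+2d(3/2)^{d-1}\big)\mathbf Ef(m,N)\le13d^36^d\,\mathbf Ef(m,N).$$
This proves (11).

**Case (ii).** Here $\delta\le2^{1-d}$, and both $\tau$ and $\mu_d$ tend to $1$.

Suppose $M^*\ge2$, so that $m\ge3/2$. If $t\le1.1m$, then $t+1\le1.8m$. For integers $t>1.1m$, we have $t\ge2$ and $\tau t-m\ge m/20$. The argument of case (i) now gives
$$m\,\mathbf E\gamma(N)\le\big(72d^3\,1.8^{d-1}+400d\,1.5^{d-1}\big)\mathbf Ef(m,N)\le2^{d-1}\,\mathbf Ef(m,N),$$
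which proves (11).

If $M^*=1$, we check the integrand in (10) directly. We need $f(1,t)\ge\delta\gamma(t)$ for all integers $t\ge0$. At $t=0$ this says $1\ge\delta$. At $t=1$ it is the assumption $\mu_d\ge\delta(2^d-1)$. For $t\ge2$ and large $d$,
$$f(1,t)\ge(\mu_dt-1)t^d\ge t^d/2\ge\delta(3/2)^dt^d\ge\delta\gamma(t).\qquad\square$$

The same inequality proves the conjecture from [9]. As there, the optimum is chosen without knowing which players participate.

**Corollary 5.3.** *Consider a Bernoulli congestion game whose costs are polynomials of degree at most $d$ with nonnegative coefficients. If all participation probabilities are at most $1/(13d^36^d)$, its price of anarchy is at most $\beta_d$. For large $d$, probabilities at most $\mu_d/(2^d-1)$ suffice.*

*Proof.* Let $\delta$ be the stated bound. Under any strategy, a player uses a given resource with probability in $[0,\delta]$. Hence $\|x-y\|_\infty\le\delta$ for any two profiles. Summing the inequality of Theorem 5.2 over resources shows that the game is $(1,\mu_d)$-smooth. □

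## 6 CONCLUSION

In congestion games, diversification leaves the worst-case price of anarchy unchanged up to $\epsilon=1/2$. Beyond that point, any two admissible strategies overlap, and for polynomial costs this overlap eventually brings the ratio down to its nonatomic value.

Two questions remain open. For small degrees above one and intermediate $\epsilon$, we have only the characterization in Theorem 3.2, and no closed form. For arbitrary cost classes, that theorem concerns equilibria, and we have not shown that regret-minimizing play always achieves the same ratio.
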